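# A Single Reduction for Minimizing Relative Entropy in Hierarchical Predictive Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Predictive Coding, prediction error is lowered by revising beliefs, revising the model, adding observations, or intervening. Kwisthout formalized each mechanism as two decision problems on Bayesian networks. He classified belief revision as $\mathsf{PP}$-hard and, assuming polynomial numerical precision, the other mechanisms as $\mathsf{NP}^{\mathsf{PP}}$-complete, even for one binary hypothesis variable and one binary prediction variable. We prove this classification with one short reduction that serves all eight problems and has thresholds $1/3$ and $2/5$. The precision convention is needed only for membership, and we remove it when the prediction is a single binary variable.

## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the brain as a hierarchy of generative models, each of which predicts its input and works to reduce the error in that prediction [1]. Whether this can be done efficiently is a question for complexity theory. Kwisthout [6] made the question precise by taking a level of the hierarchy to be a Bayesian network and prediction error to be relative entropy. His main result (Theorems 3–5 and Corollary 1 of [6]) is that four natural ways of lowering the error are all intractable. This holds whether the error must be lowered *to* a given level or *by* a given amount.

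The proofs in [6] adapt a network three times, each time with a new calculation of divergences. The difficult point is the initial error: to ask whether it can be lowered by a given amount, a reduction needs to know its value. Switching off the hard part of the network with a zero prior achieves this, but an event of probability zero cannot then be observed.

We replace this on/off switch by a *random sign*. The hard part of the network then cancels from the initial prediction, while every setting of the source variables remains possible. As a result, one construction handles all four mechanisms. Its analysis consists of the monotonicity of the divergence, two one-line identities, and the fact that an average is at most a maximum.

Section 2 gives notation and discusses earlier work. Section 3 defines the problems and contains the whole proof. Section 4, on which that proof does not depend, examines the numerical convention. We conclude in Section 5.

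## 2 Preliminaries

A Bayesian network $\mathcal B$ is a directed acyclic graph on finite-valued variables, with a conditional probability table (CPT) for each variable. A *row* of a CPT is the distribution of the variable for one assignment to its parents. The probability of a joint assignment is the product of the matching CPT entries.

In a level of an HPC hierarchy, the variables are divided into hypothesis variables Hyp (all sources), prediction variables Pred (all sinks), and intermediate variables Int. Let $\Pr_{\rm Pred}$ be the distribution of Pred in the network, and let $\Pr_{\rm Obs}$ be an observed distribution over Pred, given as a table. The prediction error is

$$D_{\rm KL}=\sum_{\mathbf z}\Pr\nolimits_{\rm Pred}(\mathbf z)\log\frac{\Pr_{\rm Pred}(\mathbf z)}{\Pr_{\rm Obs}(\mathbf z)} .$$

Logarithms are to base 2, and terms with $\Pr_{\rm Pred}(\mathbf z)=0$ vanish. If any other term has denominator zero, the divergence is undefined and inequalities involving it count as false.

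For a single binary variable $P$ whose value $t$ has predicted probability $p$ and observed probability $r\in(0,1)$, the error is

$$d(p)=p\log\frac pr+(1-p)\log\frac{1-p}{1-r}.$$

Since $d'(p)=\log\frac{p(1-r)}{r(1-p)}$, the function $d$ strictly decreases on $[0,r]$ and strictly increases on $[r,1]$.

### 2.1 Computational Complexity

The class $\mathsf{NP}^{\mathsf{PP}}$ consists of the languages accepted in non-deterministic polynomial time with an oracle for $\mathsf{PP}$. Such an oracle can compare a $\#\mathsf P$ function with a given integer, so binary search yields the exact value of the function. We reduce from the following problem.

**E-Majsat**
**Instance:** A Boolean formula $\phi$ over $\mathbf{X_E}=\{X_1,\dots,X_k\}$ and $\mathbf{X_M}=\{X_{k+1},\dots,X_n\}$. For an assignment $\mathbf e$ to $\mathbf{X_E}$, let $s(\mathbf e)$ be the fraction of assignments to $\mathbf{X_M}$ that, together with $\mathbf e$, satisfy $\phi$.
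**Question:** Is $\max_{\mathbf e}s(\mathbf e)>1/2$?

E-Majsat is $\mathsf{NP}^{\mathsf{PP}}$-complete [9, 11]. Its restriction to $k=0$ is Majsat, which is $\mathsf{PP}$-complete [5]. We take connectives to have at most two arguments. We may assume $k<n$, since conjoining $Y\vee\neg Y$ for a new variable $Y\in\mathbf{X_M}$ does not change $s$.

All numbers in an instance are rational. As in [6], membership claims are understood under the *polynomial-precision convention*: revised probabilities are rationals of polynomial length, and polynomially many bits of the logarithms suffice to settle a comparison. The second clause is explicit in [6], and the length bound is implicit in its step of guessing the revised probabilities. Our hardness results do not depend on either clause.

### 2.2 Previous Work

The problems and their classification are due to Kwisthout [6]. Encoding E-Majsat in a network, with one node per connective, is the technique Park and Darwiche used for MAP [10]. The graph we use, including its extra source node, is that of Kwisthout and van der Gaag for parameter tuning [7], where the final node is an *and*-gate. That a marginal probability is extremal at extreme parameter values is familiar from that work and from credal networks [2]. Our contribution is the signed table at the final node and the constants that make the thresholds exact.

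Later work includes Donselaar's parameterized analysis of active inference [3] and a broader study by Kwisthout and van Rooij [8]. We have not examined the proofs in those two papers, so our detailed comparison is with [6].

The new argument also avoids three defects of the original.

1. The thresholds in [6] are irrational, whereas the problems require rational ones.
2. The proof for model revision rounds each revised prior to the nearer truth value. This step can fail: with both priors equal to $2/5$, the formula $X_1\vee X_2$ has probability $16/25>1/2$, yet rounding falsifies it.
3. The threshold for AddObservation2 is the gain from moving the prediction from $1/16$ to $1/8$, but the actual initial prediction depends on $\phi$. For the 'no'-instance $X_1\wedge X_2$ with $k=1$, an observation moves it from $3/64$ to $1/8$. That gain is larger, so the reduction produces a 'yes'-instance.

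## 3 The Complexity of Lowering Relative Entropy

Each mechanism specifies a set of permitted *revisions*.

- **BeliefRevision:** choose new priors for the variables in Hyp.
- **ModelRevision:** choose new values for a designated set of CPT entries, such that every row remains a distribution.
- **AddObservation:** condition on an assignment of positive probability to a designated set $\mathbf O\subseteq{\rm Int}$.
- **Intervention:** set a designated set $\mathbf A\subseteq{\rm Int}$ to chosen values.

Write $D_{{\rm KL}[\rho]}$ for the prediction error after revision $\rho$. Each mechanism M gives two decision problems.

**M1**
**Instance:** A network $\mathcal B$ with Hyp and Pred, the designated set for M (if any), a distribution $\Pr_{\rm Obs}$, and a rational $q$.
**Question:** Does some permitted revision $\rho$ satisfy $D_{{\rm KL}[\rho]}<q$?

**M2**
**Instance:** The same as for M1.
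**Question:** Does some permitted revision $\rho$ satisfy $D_{\rm KL}-D_{{\rm KL}[\rho]}>q$?

We call a revision *successful* if it satisfies the inequality in question.

From an instance of E-Majsat we construct a network $\mathcal B_\phi$. The variables $X_1,\dots,X_n$ become uniform binary sources. Each connective becomes a node that computes its truth value from its arguments. Let $V\in\{0,1\}$ be the node holding the value of $\phi$. We add a uniform source $S\in\{-1,+1\}$ and a binary sink $P$ with

$$\Pr(P=t\mid S,V)=u\,(1+SV).$$

We put ${\rm Pred}=\{P\}$ and $\Pr_{\rm Obs}(P=t)=r$. The constants depend only on the variant of the problem:

| | $u$ | $r$ | $q$ |
|---|---|---|---|
| M1 | $2/9$ | $2/3$ | $1/3$ |
| M2 | $2/5$ | $4/5$ | $2/5$ |

Finally, we give the mechanism control of $\mathbf C=\mathbf{X_E}\cup\{S\}$. For belief revision we put ${\rm Hyp}=\mathbf C$. For the other mechanisms we put ${\rm Hyp}=\{X_n\}$ and designate, respectively, the priors of $\mathbf C$, the set $\mathbf O=\mathbf C$, and the set $\mathbf A=\mathbf C$. The construction takes polynomial time. Figure 1 shows an example.

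```
X2 ──┐
     ├──> OR ──┐
X3 ──┘         ├──> V (AND) ──┐
X1 ────────────┘              ├──> P
S  ───────────────────────────┘
```

**Fig. 1.** The network for $\phi=X_1\wedge(X_2\vee X_3)$ with $k=1$. In variant M2, fixing $X_1$ to true and $S$ to $+1$ moves $\Pr(P=t)$ from $2/5$ to $7/10$.

**Theorem 1.** *Under the polynomial-precision convention, all eight problems are $\mathsf{NP}^{\mathsf{PP}}$-complete. Hardness holds with or without the convention, even if all variables are binary with at most two parents and* Pred *is a singleton. If* Hyp *must also be a singleton, then both variants of* ModelRevision, AddObservation *and* Intervention *remain $\mathsf{NP}^{\mathsf{PP}}$-hard, and both variants of* BeliefRevision *are $\mathsf{PP}$-hard.*

*Proof.* For membership, guess a revision. In a network with $m$ nodes whose CPT entries have common denominator $N$, the probability of a partial assignment, multiplied by $N^m$, is a sum over joint assignments of efficiently computable non-negative integers. It is thus a $\#\mathsf P$ function, which the oracle lets us evaluate exactly. Conditional probabilities are quotients of such values. So for each entry of the table $\Pr_{\rm Obs}$ we can compute the predicted probability before and after the revision. We then evaluate the divergences and test the inequality.

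For hardness, consider $\mathcal B_\phi$. In all four mechanisms, a revision merely replaces the distribution of the sources $\mathbf C$ by some distribution $\mu$, leaving $\mathbf{X_M}$ uniform and independent of $\mathbf C$. Each mechanism can make $\mu$ any point mass. The resulting prediction is

$$p=\Pr(P=t)=u\,(1+\mathbb E_\mu[SV]).$$

It lies in $[0,2u]\subseteq[0,r]$, where $d$ is strictly decreasing. Before revision, $S$ has mean zero and is independent of $V$, so the initial error is $d(u)$ for every $\phi$.

The constants satisfy

$$\text{M1:}\qquad d(\tfrac32u)=\tfrac13\log\tfrac12+\tfrac23\log2=\tfrac13=q,$$

$$\text{M2:}\qquad d(u)-d(\tfrac32u)=\left(\tfrac25\log\tfrac12+\tfrac35\log3\right)-\left(\tfrac35\log\tfrac34+\tfrac25\log2\right)=\tfrac25=q.$$

In both variants, therefore, a revision is successful exactly when $d(p)<d(\tfrac32u)$, that is, when $\mathbb E_\mu[SV]>1/2$. Now

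$$\mathbb E_\mu[SV]=\sum_{\mathbf e}\sum_{\sigma=\pm1}\mu(\mathbf e,\sigma)\,\sigma\,s(\mathbf e)\;\le\;\max_{\mathbf e}s(\mathbf e),$$

with equality for the point mass at a maximizing $\mathbf e$ and $\sigma=+1$. Hence a successful revision exists if and only if $\max_{\mathbf e}s(\mathbf e)>1/2$. The inequality holds for all real $\mu$ and the optimal revision uses only probabilities 0 and 1, so limits on the length of revised probabilities play no role.

This proves $\mathsf{NP}^{\mathsf{PP}}$-hardness of all eight problems. Hyp is a singleton except in belief revision. There, taking $k=0$ gives a reduction from Majsat with ${\rm Hyp}=\{S\}$. □

Theorem 1 contains Theorems 3–5 and Corollary 1 of [6]. It also classifies belief revision with unrestricted Hyp, which [6] places between $\mathsf{PP}$-hardness and membership in $\mathsf{NP}^{\mathsf{PP}}$. Taking $k=0$ shows that the other three mechanisms stay $\mathsf{PP}$-hard when they control a single binary variable.

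The theorem is unaffected if belief revision may choose a correlated prior over Hyp. The hardness proof already allows any $\mu$. For membership, Carathéodory's theorem gives a prior with the same prediction whose support is no larger than the table $\Pr_{\rm Obs}$, and we guess such a prior.

The argument in [6] starts from two auxiliary problems: whether the relative entropy, or the entropy, of a given prediction is below $q$. We neither use nor reprove their membership in $\mathsf{PP}$, but their $\mathsf{PP}$-hardness follows from our network. Take $k=0$ and fix $S=+1$.

- For relative entropy, the constants of M1 give $D_{\rm KL}<1/3$ exactly when $s>1/2$.
- For entropy, take $u=2/5$ and let $h$ be the binary entropy function. If $s\le1/2$, then $p\in[\frac25,\frac35]$ and $h(p)\ge h(\frac35)$. Otherwise $p\ge\frac35+\frac25 2^{-n}$, and since $h'<-\frac12$ on $[\frac35,1)$, we get $h(p)<h(\frac35)-\frac15 2^{-n}$. A rational $q$ between these two bounds is computable in polynomial time.

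## 4 The Role of Numerical Precision

We now ask how much the convention assumes. First, bounding the length of revised probabilities costs only an exponentially small amount of error. Second, the convention can be dropped for binary predictions.

Belief revision is a special case of model revision, so we treat them together. In model revision, each row ranges over a simplex. Its *vertices* are the rational rows that put all the free probability mass on one designated entry. A row without designated entries is its own only vertex.

**Proposition 1.** *Let an instance of model revision have length $\ell$, and let $b\ge1$ be an integer. Every real-valued revision with defined divergence can be replaced by a rational revision, of length polynomial in $\ell$ and $b$, whose divergence differs by at most $2^{-b}$.*

*Proof.* Write each revised row as a convex combination of its vertices. Round the weights down to multiples of $2^{-L}$, and add the deficit to a weight that was positive. No zero entry becomes positive, so the divergence stays defined.

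Each row moves by at most $\ell2^{-L}$ in total variation. Coupling the two networks node by node in topological order shows that each predicted probability moves by at most $\delta=\ell^22^{-L}$. On $[0,1]$, changing $z$ by at most $\delta$ changes $z\log z$ by $O(\sqrt\delta)$. Also, every non-zero observed probability is at least $2^{-\ell}$. Each of the at most $\ell$ terms of the divergence therefore changes by $O(\sqrt\delta+\ell\delta)$, and $L=O(b+\log\ell)$ suffices. □

The next theorem uses a result of Etessami, Stewart and Yannakakis [4, Propositions 2.1 and 3.7(2)]. They attribute the observation to Shub, and it rests on the Baker–Wüstholz theorem. *For every fixed $j$, the sign of $b_1\log a_1+\dots+b_j\log a_j$ is computable in polynomial time, given positive rationals $a_i$ and integers $b_i$ in binary.*

**Theorem 2.** *If* Pred *is a single binary variable, all eight problems are $\mathsf{NP}^{\mathsf{PP}}$-complete with exact logarithms and no bound on the length of revised probabilities.*

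*Proof.* Hardness is given by Theorem 1. For membership, suppose the predictions before and after a revision are known rationals. Writing $q=q\log2$ and clearing denominators turns the test for success into a sign computation with $j\le5$. The algorithm of Theorem 1 is thus exact for observations and interventions.

For model revision, $p=\Pr(P=t)$ is affine in each row when the other rows are fixed. Moving the rows to vertices one at a time shows that the minimum and maximum of $p$ are attained with every row at a vertex. The set of revisions is connected, so all values in between are attained too.

The machine guesses two choices of vertices and computes their predictions $p_1\le p_2$ with the oracle. It then tests the point of $[p_1,p_2]$ nearest to $r=\Pr_{\rm Obs}(P=t)$. This point is attainable, so the machine accepts only if a successful revision exists. If the guesses give the minimum and maximum of $p$, the point minimizes the divergence over all revisions. For $0<r<1$ this follows from the monotonicity of $d$ on either side of $r$. For $r\in\{0,1\}$ it holds because only $p=r$ has a defined divergence.

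Finally, it makes no difference whether revised probabilities are real or rational. For $0<r<1$, success is an open condition and rational revisions are dense. For $r\in\{0,1\}$, the value $p=r$, if attainable, is attained at vertices. □

## 5 Conclusion

Applied to source variables, the four mechanisms for lowering prediction error do the same thing: they choose a distribution, and in our network a point mass is always a best choice. A random sign makes the initial error independent of the encoded formula, so lowering the error *to* a level and lowering it *by* an amount become the same question. One reduction therefore gives all the hardness results in Kwisthout's classification of these mechanisms.

For a single binary prediction variable, the matching upper bound needs no assumption about precision. We leave open whether the same is true for predictions with arbitrarily many values.
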